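\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\Ha}{\mathcal H}
\newcommand{\Np}{\mathcal N_p}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Attainment of boundary conditions\\
in the fractional calculus of variations\\
with left and right Caputo derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether minimizers of functionals with left and right Caputo derivatives take their prescribed boundary values when the orders are too small for traces to exist. For a sum of $p$th powers of the two derivatives and distinct boundary values, both values are attained if and only if the orders are equal or one of them exceeds $1/p$. For equal orders and any even, homogeneous, strictly convex $C^1$ Lagrangian of the two derivatives, the minimizer is computed by a conformal map, and a necessary and sufficient condition for attainment follows. The condition is also sufficient for all weak extremals of asymptotically homogeneous Lagrangians, under growth assumptions. An isoperimetric problem of order $1/p$ is solved by incomplete beta functions.
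\end{abstract}

\begin{center}
\textbf{Mathematics Subject Classification 2020:} 49K05, 49N60, 26A33.
\end{center}

\section{Introduction}

The calculus of variations with derivatives of non-integer order began with Riewe's work on nonconservative mechanics \cite{Riewe} and Agrawal's Euler--Lagrange equations \cite{Agrawal}. Almeida and Torres \cite{AT} gave optimality conditions, with and without an isoperimetric constraint, for the functional
\begin{equation}\label{J}
J(y)=\int_a^b L(x,y,u,v)\,dx,\qquad u={_a^CD_x^\alpha}y,\quad v={_x^CD_b^\beta}y,
\end{equation}
under the boundary conditions
\begin{equation}\label{BC}
y(a)=y_a,\qquad y(b)=y_b.
\end{equation}
They chose Caputo derivatives because these suit conditions of this kind. We ask whether the conditions survive minimization: does the limit of a minimizing sequence still satisfy \eqref{BC}?

Let $L$ grow like the $p$th power of $(u,v)$. If one of the orders exceeds $1/p$, the answer is yes, by H\"older's inequality. Otherwise a bound on $J$ gives no control of boundary values. For instance, if $L=|u|^p$ and $\alpha\le1/p$, then minimizing sequences converge to the constant $y_a$. For this reason the existence theorem of Bourdin \cite{Bourdin} assumes $\alpha>1/p$, and Feng and Sutton \cite{FS}, who treat energies with both a left and a right derivative, impose traces only when $\alpha p>1$. Smaller orders have been reached by adding the classical derivative to the Lagrangian \cite{BOT}, or by inserting the singular weight $(b-x)^{\alpha-1}$ in the integral \cite{Ferreira}.

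We show that for equal orders the Euler--Lagrange equation can enforce \eqref{BC}, although the function space does not. For $L=|u|^p+\lambda|v|^p$, with $\lambda>0$ and $y_a\ne y_b$, the minimizer is continuous and satisfies \eqref{BC} exactly when
$$
\alpha=\beta\qquad\text{or}\qquad\max\{\alpha,\beta\}>1/p.
$$
More generally, let $\alpha=\beta\le1/p$, and let $L=N(u,v)$ be even, strictly convex, of class $C^1$ and homogeneous of degree $p$. Then distinct boundary values are attained if and only if the two numbers
\begin{equation}\label{crit}
\begin{aligned}
\Delta_a(N)&=\sin(\pi\alpha(p-1))\,\partial_uN(1,0)+\sin(\pi\alpha p)\,\partial_vN(1,0),\\
\Delta_b(N)&=\sin(\pi\alpha(p-1))\,\partial_vN(0,1)+\sin(\pi\alpha p)\,\partial_uN(0,1)
\end{aligned}
\end{equation}
are positive. Sufficiency extends to Lagrangians that depend on $x$ and $y$ and are only asymptotically homogeneous. For this class we obtain an existence theorem with no lower bound on the order.

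The closest results that we know belong to linear potential theory. Solutions of the Dirichlet problem for the fractional Laplacian are continuous up to the boundary for every order \cite{RS1}. For jump processes with critical killing, the boundary exponent of harmonic functions depends on the strength of the killing \cite{KSV}. Those results use maximum principles, which are not available here: even a quadratic convex problem can have an unbounded minimizer (Example~\ref{ex:quad}). Our tools are the holomorphic function of Carleman's method for Abel equations \cite[\S30]{SKM}, Minty's monotonicity argument \cite{Minty}, and the scheme of blow-up followed by a Liouville theorem, used for nonlocal equations in \cite{RS2}.

Section~\ref{sec2} fixes the class of admissible functions and describes it by Hardy spaces. Section~\ref{sec3} treats, in turn, homogeneous Lagrangians, an isoperimetric problem, more general Lagrangians, and derivatives of different orders.

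\section{Preliminaries}\label{sec2}

\subsection{Review on fractional calculus}

Throughout, $0<\alpha,\beta<1$, $1<p<\infty$, $q=p/(p-1)$ and $d=y_b-y_a$. For $0<\delta<1$, the left and right Riemann--Liouville integrals are
$$
I_+^\delta f(x)=\frac1{\Gamma(\delta)}\int_a^x(x-t)^{\delta-1}f(t)\,dt,\qquad
I_-^\delta f(x)=\frac1{\Gamma(\delta)}\int_x^b(t-x)^{\delta-1}f(t)\,dt.
$$
We use the following facts from \cite{SKM}. These operators are injective on $L^1(a,b)$, adjoint to each other and compact on $L^r(a,b)$, and each family is a semigroup. They map $L^r$ into $L^s$ if $1/s>1/r-\delta$. If $\delta r>1$, they map $L^r$ boundedly into the continuous functions vanishing at $a$ and at $b$, respectively. The Caputo derivatives of a continuous function $y$ are
$$
{_a^CD_x^\alpha}y=\frac d{dx}I_+^{1-\alpha}(y-y(a)),\qquad
{_x^CD_b^\beta}y=-\frac d{dx}I_-^{1-\beta}(y-y(b)).
$$
For $y\in C^1$ they equal $I_+^{1-\alpha}y'$ and $-I_-^{1-\beta}y'$. We also need Euler's integral: for $s,s'>0$ and real $z\notin[x_1,x_2]$,
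\begin{equation}\label{euler}
\int_{x_1}^{x_2}\frac{(x-x_1)^{s-1}(x_2-x)^{s'-1}}{|z-x|^{s+s'}}\,dx
=\frac{B(s,s')\,(x_2-x_1)^{s+s'-1}}{|z-x_1|^{s'}\,|z-x_2|^{s}}.
\end{equation}

\begin{lemma}[cf.\ {\cite[\S11]{SKM}}]\label{lem:transfer}
Let $1<r<\infty$, $r\ne1/\delta$, $f\in L^r$ and $c\in\R$. If $r>1/\delta$, assume that $c=I_+^\delta f(b)$. Then $I_+^\delta f-c=I_-^\delta g$, where $\|g\|_r\le C(\|f\|_r+|c|)$.
\end{lemma}

\begin{proof}
The operator
$$
S_\mu f(x)=\frac1\pi\,\mathrm{p.v.}\int_a^b\Big(\frac{b-x}{b-t}\Big)^{\mu}\frac{f(t)}{t-x}\,dt
$$
is bounded on $L^r$ for $-1/r<\mu<1-1/r$, and
$I_+^\delta f=I_-^\delta(\cos(\pi\delta)f-\sin(\pi\delta)S_{-\delta}f)$ \cite[\S11.1--11.2]{SKM}. So we may take
$$
g=\cos(\pi\delta)f-\sin(\pi\delta)S_{-\delta}f-c\,(b-x)^{-\delta}/\Gamma(1-\delta),
$$
which settles the case $r<1/\delta$. If $c=I_+^\delta f(b)$, writing $b-t=(b-x)-(t-x)$ turns this into $g=\cos(\pi\delta)f-\sin(\pi\delta)S_{1-\delta}f$, which settles the other case.
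\end{proof}

\subsection{Admissible functions and the Euler--Lagrange equation}

As in \cite{AT}, let ${_a^\alpha E_b^\beta}$ be the space of continuous functions whose two Caputo derivatives are continuous on $[a,b]$. If such a function satisfies \eqref{BC}, then
\begin{equation}\label{rep}
y=y_a+I_+^\alpha u=y_b+I_-^\beta v\qquad\text{a.e. in }(a,b).
\end{equation}

\begin{definition}
The class $\A$ is the completion of the set of functions in ${_a^\alpha E_b^\beta}$ satisfying \eqref{BC}, with respect to the $L^p$ distance between the pairs $\xi=(u,v)$. We say that $y\in\A$ \emph{attains its boundary values} if it agrees a.e.\ with a continuous function on $[a,b]$ that satisfies \eqref{BC}.
\end{definition}

An element of $\A$ is a function $y\in L^p$ satisfying \eqref{rep}, and it determines $\xi$. If it attains its boundary values, then $u$ and $v$ are its Caputo derivatives. This always happens when $\max\{\alpha,\beta\}>1/p$, since convergence in $\A$ is then uniform. In contrast, Lemmas~\ref{lem:dense} and~\ref{lem:holo} show that $\A$ contains every constant when $\max\{\alpha,\beta\}<1/p$.

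Our Lagrangians are continuous, and have continuous partial derivatives $\partial_2L,\partial_3L,\partial_4L$ bounded by $C(1+|y|^{p-1}+|\xi|^{p-1})$. Hence $J$ is continuous on $\A$, and its infimum over $\A$ is the infimum of the original problem.

\begin{definition}
A function $y\in\A$ is a \emph{weak extremal} if $\frac d{d\epsilon}J(y+\epsilon\chi)$ vanishes at $\epsilon=0$ for all $\chi\in C_c^\infty(a,b)$.
\end{definition}

Put $P=\partial_3L+I_-^\alpha\partial_2L$ and $Q=\partial_4L$, evaluated along $y$. Both are in $L^q$. Since $\chi=I_+^\alpha I_+^{1-\alpha}\chi'$, the first variation equals $\int_a^b(I_-^{1-\alpha}P-I_+^{1-\beta}Q)\chi'\,dx$. Thus a weak extremal satisfies, for some constant $c$,
\begin{equation}\label{EL}
I_+^{1-\beta}Q-I_-^{1-\alpha}P=c\qquad\text{a.e. in }(a,b).
\end{equation}

\begin{lemma}\label{lem:dense}
If $\beta<\alpha\le1/p$, then $\A=y_a+I_+^\alpha(L^p)$.
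\end{lemma}

\begin{proof}
Choose $r\in(1,p)$ with $1/p>1/r-(\alpha-\beta)$. For $u\in L^p$, Lemma~\ref{lem:transfer} gives $I_+^\alpha u-d=I_-^\alpha g$ with $g\in L^r$. So \eqref{rep} holds with $v=I_-^{\alpha-\beta}g$, and $u\mapsto v$ is continuous in $L^p$. Since $(b-x)^{\alpha-1}\notin L^q$, the functional $u\mapsto I_+^\alpha u(b)$ on $C_c^\infty(a,b)$ is unbounded for the $L^p$ norm. Its level set $\{I_+^\alpha u(b)=d\}$ is therefore dense in $L^p$. The corresponding functions $y$ are smooth and satisfy \eqref{BC}.
\end{proof}

\subsection{Holomorphic functions}

Let $\C_+$ be the upper half-plane. We denote by $\Ha^r$ the Hardy space $H^r$ of the disc, carried to $\C_+$ by composition with the Cayley map. Its elements are the Poisson integrals of their boundary values, which lie in $L^r(dx/(1+x^2))$. We recall some standard facts \cite{Garnett}. A function in $\Ha^1$ that is real on an interval extends across it by reflection. A holomorphic function with positive imaginary part is outer. If a product of two Hardy functions is outer, so are both factors. If $F$ is outer, $\log|F|$ is the Poisson integral of its boundary values.

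If $\Phi\in\Ha^1$ is real outside $[a,b]$ and has a limit at infinity, then
\begin{equation}\label{cauchy}
\Phi(z)=\Phi(\infty)+\frac1\pi\int_a^b\frac{\im\Phi(t)}{t-z}\,dt,
\end{equation}
because both sides have the same imaginary part and the same limit.

Let $\F^r_\delta(c)$ be the set of $F\in\Ha^r$ such that $F$ is real on $(b,\infty)$, $e^{i\pi\delta}F$ is real on $(-\infty,a)$, and $z^\delta F(z)\to c/\Gamma(1-\delta)$ as $z\to\infty$. We identify pairs of real numbers $\xi=(u,v)$ and $\eta=(P,Q)$ with complex numbers by
\begin{equation}\label{FG}
F=u-e^{-i\pi\alpha}v,\qquad G=Q-e^{-i\pi(1-\alpha)}P=Q+e^{i\pi\alpha}P.
\end{equation}
With this identification,
\begin{equation}\label{pair}
\im(FG)=\sin(\pi\alpha)\,\xi\cdot\eta .
\end{equation}

\begin{lemma}\label{lem:holo}
Let $\alpha=\beta$.
\begin{enumerate}
\item[(i)] If $F\in\F^p_\alpha(d)$ and $G\in\F^q_{1-\alpha}(c)$, then $FG$ is real outside $[a,b]$, and the boundary values satisfy $\int_a^b\xi\cdot\eta\,dx=-cd$.
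\item[(ii)] Real functions $u,v\in L^p(a,b)$ satisfy $I_+^\alpha u-I_-^\alpha v=d$ if and only if $u-e^{-i\pi\alpha}v$ is the boundary value on $(a,b)$ of some $F\in\F^p_\alpha(d)$. In that case $y_a+I_+^\alpha u\in\A$.
\item[(iii)] If $F\in\F^p_\alpha(d)$ and $x\in\R\setminus[a,b]$, then
$\displaystyle|F(x)|\le C|d|+\int_a^b\frac{|F(t)|}{|x-t|}\,dt$.
\end{enumerate}
\end{lemma}

\begin{proof}
The product $FG$ is in $\Ha^1$ and is real outside $[a,b]$, and $zFG\to cd\sin(\pi\alpha)/\pi$. So (i) follows from \eqref{cauchy} and \eqref{pair}. For (iii), apply \eqref{cauchy} to $(z-a)^\alpha F$ if $x>b$, and to $(z-b)^\alpha F$ if $x<a$.

Suppose that $I_+^\alpha u-I_-^\alpha v=d$. Extend $Y=I_+^\alpha u$ by $0$ to the left of $a$ and by $d$ to the right of $b$. The distribution $Y'$ is supported in $[a,b]$ and has total mass $d$. Put
\begin{equation}\label{carleman}
F(z)=\frac1{\Gamma(1-\alpha)}\big\langle Y',(z-\cdot)^{-\alpha}\big\rangle .
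\end{equation}
This function has the required behaviour outside $[a,b]$ and at infinity. Its distributional boundary value is $U-e^{-i\pi\alpha}V$, where
$$
U=k_+*Y',\qquad V=-k_-*Y',\qquad k_\pm(x)=(\pm x)_+^{-\alpha}/\Gamma(1-\alpha).
$$
By hypothesis, $U=u1_{(a,b)}$ on $(-\infty,b)$ and $V=v1_{(a,b)}$ on $(a,\infty)$. Hence
$$
e^{i\pi\alpha}F(z)-\frac{\sin\pi\alpha}\pi\int_a^b\frac{u(t)\,dt}{t-z}
\qquad\text{and}\qquad
F(z)-\frac{\sin\pi\alpha}\pi\int_a^b\frac{v(t)\,dt}{t-z}
$$
have real boundary values on $(-\infty,b)$ and on $(a,\infty)$, respectively, and extend analytically across these half-lines. By the theorem of M.~Riesz, $F(\cdot+i\epsilon)$ is bounded in $L^p_{\rm loc}(\R)$ as $\epsilon\to0$. As $F$ is bounded near infinity, $F\in\Ha^p$.

In particular $U,V\in L^p_{\rm loc}(\R)$. Contract $Y$ slightly towards the midpoint of $[a,b]$, and then mollify it. This gives smooth functions equal to $0$ at $a$ and to $d$ at $b$. Their Caputo derivatives are rescaled and mollified copies of $U$ and $V$, so they converge to $u$ and $v$ in $L^p(a,b)$. Thus $y_a+Y\in\A$.

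Conversely, let $F\in\F^p_\alpha(d)$ and $\chi\in C_c^\infty(a,b)$. The functions $Q=I_+^\alpha\chi$ and $P=-I_-^\alpha\chi$ satisfy \eqref{EL} with $c=\int\chi$. By the part already proved, with $1-\alpha$ and $q$ in place of $\alpha$ and $p$, they come from some $G\in\F^q_{1-\alpha}(c)$. Then (i) reads $\int(I_+^\alpha u-I_-^\alpha v-d)\chi\,dx=0$.
\end{proof}

\section{Main results}\label{sec3}

By Lemma~\ref{lem:holo} and \eqref{EL}, a weak extremal with $\alpha=\beta$ gives two holomorphic functions $F$ and $G$. For a homogeneous Lagrangian, the values of $\log(G/F^{p-1})$ on $(a,b)$ lie on an explicit curve. Our results for equal orders come from the geometry of this curve. We assume $\alpha=\beta$ until Section~\ref{sec:diff}.

\subsection{The endpoint exponents}

\begin{definition}
The class $\Np$ consists of the even convex functions $N\in C^1(\R^2)$ that are homogeneous of degree $p$ and positive away from the origin.
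\end{definition}

Let $N\in\Np$. In the variable $F=\rho e^{i\theta}$ of \eqref{FG} we have
\begin{equation}\label{polar}
u=\rho\,\frac{\sin(\theta+\pi\alpha)}{\sin\pi\alpha},\qquad
v=\rho\,\frac{\sin\theta}{\sin\pi\alpha},\qquad N(u,v)=\rho^pk(\theta),
\end{equation}
where $k$ is positive, periodic and of class $C^1$. Differentiate $N$ in the directions $F$ and $iF$, and use \eqref{pair}. For $F\ne0$ this gives
\begin{equation}\label{law}
\eta=\nabla N(\xi)\iff FG=\sin(\pi\alpha)\,\rho^p\big(k'(\theta)+ipk(\theta)\big).
\end{equation}
Using the principal logarithm, define
$$
\psi(\theta)=\log\big(k'(\theta)+ipk(\theta)\big)-ip\theta .
$$

\begin{lemma}\label{lem:curve}
The function $\im\psi$ is a decreasing bijection of $\R$ with Lipschitz inverse. Moreover $\psi(\R)=\{\zeta:\re\zeta=h(\im\zeta)\}$ for a bounded Lipschitz function $h$.
\end{lemma}

\begin{proof}
Let $\varphi=\arctan(k'/(pk))$. The outer normal to the convex set $\{\rho^pk(\theta)\le1\}$ has direction $\theta+\varphi(\theta)$, so this angle is nondecreasing. We have
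$$
\im\psi=\frac\pi2-(\theta+\varphi)-(p-1)\theta,\qquad \re\psi=\log\frac{pk}{\cos\varphi}.
$$
The first formula shows that $\im\psi$ is a decreasing bijection, and that $\theta$ and $\theta+\varphi$ are Lipschitz functions of it. The second completes the proof, since $k$ and $\cos\varphi$ are bounded away from zero.
\end{proof}

\begin{definition}
Let $\theta_a$ and $\theta_b$ be determined by $\im\psi(\theta_a)=\pi\alpha p$ and $\im\psi(\theta_b)=\pi$. The \emph{endpoint exponents} of $N$ are
$$
\kappa_a(N)=\alpha+\theta_a/\pi,\qquad\kappa_b(N)=-\theta_b/\pi .
$$
\end{definition}

\begin{lemma}\label{lem:crit}
Both exponents lie in $(0,1/p)$. If $\alpha\le1/p$, then $\alpha-\kappa_a(N)$ and $\alpha-\kappa_b(N)$ have the same signs as the numbers $\Delta_a(N)$ and $\Delta_b(N)$ of \eqref{crit}, respectively.
\end{lemma}

\begin{proof}
The first claim follows from $\pi p\kappa_a=\pi/2-\varphi(\theta_a)$ and $\pi p\kappa_b=\pi/2+\varphi(\theta_b)$.

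By monotonicity, $\alpha-\kappa_a$ has the sign of $\pi\alpha p-\im\psi(0)$. This number lies in $(-\pi,\pi)$, so it has the sign of its sine. By \eqref{law}, $\im\psi(0)$ is the argument of $Q+e^{i\pi\alpha}P$, where $(P,Q)=\nabla N(1,0)$. The sine is therefore a positive multiple of $\Delta_a(N)$.

Likewise, $\alpha-\kappa_b$ has the sign of $\im\psi(-\pi\alpha)-\pi\in(-\pi,\pi)$. By \eqref{law} and evenness, this number is the argument of $e^{i\pi\alpha p}(P+e^{-i\pi\alpha}Q)$, where $(P,Q)=\nabla N(0,1)$. The imaginary part of the last expression is $\Delta_b(N)$.
\end{proof}

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:hom}
Let $\alpha=\beta$ and $y_b>y_a$, and let $L=N(u,v)$ with $N\in\Np$ strictly convex. Then $J$ has a unique minimizer $y$ in $\A$. The functions $y,u,v$ are continuous on $(a,b)$, and there are constants $c_a,c_b>0$ such that
\begin{equation}\label{asym}
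y(x)-y_a\sim c_a(x-a)^{\alpha-\kappa_a}\quad(x\to a),\qquad
y_b-y(x)\sim c_b(b-x)^{\alpha-\kappa_b}\quad(x\to b).
\end{equation}
In particular, for $\alpha\le1/p$, the minimizer attains its boundary values if and only if $\Delta_a(N)>0$ and $\Delta_b(N)>0$.
\end{theorem}

\begin{proof}
Put $\tau=\alpha p-1$. We first construct a function $\Psi$, holomorphic in $\C_+$ and continuous up to $\R$, with these properties:
\begin{enumerate}
\item[(a)] $\im\Psi=\pi\alpha p$ on $(-\infty,a)$ and $\im\Psi=\pi$ on $(b,\infty)$;
\item[(b)] $\Psi(x)=\psi(\theta(x))$ on $[a,b]$, where $\theta$ is monotone and H\"older continuous, $\theta(a)=\theta_a$ and $\theta(b)=\theta_b$;
\item[(c)] $z^{-\tau}e^{\Psi(z)}$ has a real limit at infinity.
\end{enumerate}
If $\tau=0$, take the constant $\psi(\theta_a)=\psi(\theta_b)$. Otherwise consider
$$
D=\big\{re^{it}:\ |t|\le\pi,\ 0\le r<\exp\big(-h(\pi+\tau|t|)/\tau\big)\big\}.
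$$
By Lemma~\ref{lem:curve}, this is a Lipschitz Jordan domain, symmetric about $\R$. Let $\omega$ map the complement of $[a,b]$ in the Riemann sphere conformally onto $D$, with $z\omega(z)$ tending to a positive limit at infinity. By symmetry, $\omega$ maps $\C_+$ onto the lower half of $D$. It is negative on $(-\infty,a)$, positive on $(b,\infty)$, and maps $[a,b]$ homeomorphically onto the lower half of $\partial D$. The Riemann map from the disc onto a Lipschitz domain is H\"older continuous \cite[Ch.~5]{Pommerenke}, so $\omega$ is H\"older continuous on $[a,b]$. Then $\Psi=i\pi-\tau\log\omega$, with $-\pi\le\arg\omega\le0$, satisfies (a)--(c).

Now define
\begin{equation}\label{solution}
F(z)=\frac{d}{\Gamma(1-\alpha)}(z-a)^{-\kappa_a}(z-b)^{-\kappa_b}
\exp\Big(-\frac1\pi\int_a^b\log(z-t)\,d\theta(t)\Big)
\end{equation}
and $G=\sin(\pi\alpha)e^\Psi F^{p-1}$. Since $\theta$ is monotone and H\"older continuous, the integral is continuous up to $\R$. Note that $\kappa_a+\kappa_b+(\theta_b-\theta_a)/\pi=\alpha$. The argument of $F$ is therefore $-\pi\alpha$, $\theta(x)$ and $0$ on $(-\infty,a)$, $(a,b)$ and $(b,\infty)$, respectively. As $\kappa_a,\kappa_b<1/p$, we get $F\in\F^p_\alpha(d)$. By (a), the argument of $G$ is $\pi\alpha$ on $(-\infty,a)$ and $\pi$ on $(b,\infty)$. Together with (c), this shows that $G\in\F^q_{1-\alpha}(c)$ for some $c$.

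By Lemma~\ref{lem:holo}(ii), $F$ defines a function $y\in\A$. By (b) and \eqref{law}, $\eta=\nabla N(\xi)$ on $(a,b)$. For any $\tilde y\in\A$, convexity and Lemma~\ref{lem:holo}(i) give
$$
J(\tilde y)-J(y)\ge\int_a^b(\tilde\xi-\xi)\cdot\eta\,dx=-cd+cd=0,
$$
and the inequality is strict unless $\tilde y=y$.

Finally, $\theta_a+\pi\alpha=\pi\kappa_a$ and $\theta_b=-\pi\kappa_b$. By \eqref{polar} and \eqref{solution}, $(x-a)^{\kappa_a}u$ has a positive limit at $a$, and $(b-x)^{\kappa_b}v$ has a negative limit at $b$. Now \eqref{rep} gives \eqref{asym}, and Lemma~\ref{lem:crit} gives the last assertion.
\end{proof}

\begin{remark}
The case $y_b<y_a$ follows by changing the sign of $y$. Since $\kappa_a>0$, the function $u$ is unbounded. So these problems have no minimizer in ${_a^\alpha E_b^\alpha}$, and the passage to a larger class cannot be avoided.
\end{remark}

\begin{example}\label{ex:quad}
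Let $p=2$. At $\theta=\theta_a$, the number $G$ in \eqref{law} has argument $\pi(\alpha+\kappa_a)$, so $P\sin\pi\kappa_a+Q\sin\pi(\alpha+\kappa_a)=0$. For $N=u^2+\lambda v^2$, this equation and its mirror image give
$$
\sin^2\pi\kappa_a=\frac{\lambda}{1+\lambda}\sin^2\pi\alpha,\qquad
\sin^2\pi\kappa_b=\frac1{1+\lambda}\sin^2\pi\alpha .
$$
Thus, for $\alpha\le1/2$, the terminal condition that is lost for $\lambda=0$ is recovered for every $\lambda>0$.

Next let $N=u^2+2\mu uv+v^2$, with $|\mu|<1$ and $\alpha\le1/2$. Both numbers \eqref{crit} have the sign of $1+2\mu\cos\pi\alpha$. If this is positive, the boundary values are attained. If it is zero, the minimizer has finite limits at the endpoints, both different from the prescribed ones. If it is negative, which can happen only for $\alpha<1/3$, the minimizer is unbounded.
\end{example}

\subsection{A fractional isoperimetric problem}

At the critical order $1/p$ the function $\theta$ is constant, and \eqref{solution} can be inverted in closed form.

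\begin{theorem}\label{thm:iso}
Let $\alpha=\beta=1/p$ and $l>0$. The problem
$$
\int_0^1|{_0^CD_x^\alpha}y|^p\,dx\to\min,\qquad
\int_0^1|{_x^CD_1^\alpha}y|^p\,dx=l,\qquad y(0)=0,\quad y(1)=1,
$$
has in $\A$ the unique solution
$$
y_s(x)=\frac1{B(s,\alpha-s)}\int_0^xt^{s-1}(1-t)^{\alpha-s-1}\,dt .
$$
Here $s\in(0,\alpha)$ is the only root of
$$
\Lambda(s):=\frac\pi{\sin\pi ps}\Big(\frac{\Gamma(\alpha)\sin\pi s}\pi\Big)^p=l,
$$
and the minimum is $\Lambda(\alpha-s)$.
\end{theorem}

\begin{proof}
Fix $s\in(0,\alpha)$. By \eqref{euler}, the function \eqref{carleman} associated with $y_s$ is
$$
F(z)=z^{s-\alpha}(z-1)^{-s}/\Gamma(1-\alpha).
$$
Its argument on $(0,1)$ is $-\pi s$. So \eqref{polar} gives $u>0>v$, $\int|v|^p=\Lambda(s)$ and $\int|u|^p=\Lambda(\alpha-s)$.

Let $N=|u|^p+\lambda|v|^p$ and $(P,Q)=\nabla N(u,v)$. As $\lambda$ runs over $(0,\infty)$, the argument of $G=Q+e^{i\pi\alpha}P$ runs over $(\pi\alpha,\pi)$. Choose $\lambda$ so that it equals $\pi-\pi(p-1)s$. Then $\im\psi(-\pi s)=\pi$, so $\kappa_b=s$, $\kappa_a=\alpha-s$, and $F$ is the function \eqref{solution}. Hence $y_s$ is the unique minimizer of $\int(|u|^p+\lambda|v|^p)$. It is therefore the unique solution of the constrained problem with $l=\Lambda(s)$.

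This uniqueness shows that $\Lambda$ is injective. It maps onto $(0,\infty)$, since it tends to $0$ as $s\to0$ and to $\infty$ as $s\to\alpha$.
\end{proof}

For $p=2$ we find $\tan\pi s=2l$, and the minimum is $1/(4l)$.

\subsection{An extension}

We now let $L$ depend on all its variables. We assume that there are functions $N_x\in\Np$, $x\in[a,b]$, with $\nabla N_x(\xi)$ continuous in $(x,\xi)$, such that
\begin{equation}\label{H}
\begin{aligned}
|\partial_2L(x,y,\xi)|&\le C(1+|y|^{p-1}+|\xi|^{p-1}),\\
|\nabla_\xi L(x,y,\xi)-\nabla N_x(\xi)|&\le\epsilon|\xi|^{p-1}+C_\epsilon(1+|y|^{p-1})
\quad\text{for every }\epsilon>0 .
\end{aligned}
\end{equation}
An example is $(1+u^2)^{p/2}+\lambda(x)|v|^p+W(x,y)$, with $\lambda$ continuous and positive, $W\in C^1$ and $|\partial_yW|\le C(1+|y|^{p-1})$.

For a function $f$ on $\R$ and $\rho>0$, put
$$
[f]_{r,\rho}=\sup_{x\in\R}\Big(\frac1{2\rho}\int_{x-\rho}^{x+\rho}|f|^r\,dt\Big)^{1/r}.
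$$
Functions given on $(a,b)$ are extended by zero. For $F\in\Ha^r$, the Poisson formula gives
\begin{equation}\label{poisson}
|F(x+i\rho)|\le C[F]_{r,\rho}.
\end{equation}
The main step is a Liouville theorem.

\begin{lemma}\label{lem:liouville}
Let $N\in\Np$ and $\sigma>0$. Let $F\in\Ha^p$ and $G\in\Ha^q$ satisfy
\begin{equation}\label{decay}
[F]_{p,R}\le CR^{-\sigma},\qquad[G]_{q,R}\le CR^{-(p-1)\sigma}\qquad(R\ge1).
\end{equation}
Suppose that $\eta=\nabla N(\xi)$ a.e.\ on an interval $T$, and that one of the following holds:
\begin{enumerate}
\item[(1)] $T=\R$;
\item[(2)] $T=(0,\infty)$, $\sigma>\kappa_a(N)$, and $e^{i\pi\alpha}F$ and $e^{i\pi(1-\alpha)}G$ are real on $(-\infty,0)$;
\item[(3)] $T=(-\infty,0)$, $\sigma>\kappa_b(N)$, and $F$ and $G$ are real on $(0,\infty)$.
\end{enumerate}
Then $FG\equiv0$.
\end{lemma}

\begin{proof}
Suppose that $\Pi=FG/\sin\pi\alpha\in\Ha^1$ is not identically zero. By \eqref{pair}, its imaginary part on $\R$ is $pN(\xi)1_T$. By \eqref{poisson} and \eqref{decay}, $\Pi(iR)\to0$. Hence
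\begin{equation}\label{pick}
\Pi(z)=\frac p\pi\int_T\frac{N(\xi(t))}{t-z}\,dt,
\end{equation}
where the integral converges by \eqref{decay}. Thus $\im\Pi>0$ in $\C_+$, and $\Pi$, $F$ and $G$ are outer. Put
$$
\Psi=\log\Pi-p\log F,\qquad0<\arg\Pi<\pi .
$$
Then $\re\Psi$ is the Poisson integral of its boundary values. By \eqref{law}, $\Psi(x)=\psi(\theta(x))$ a.e.\ on $T$, where $\theta(x)$ is the nontangential limit of $\im\log F$.

\emph{Step 1: $|\re\Psi|\le\sup|h|$.} This is clear in case (1). In cases (2) and (3), $F$ and $G$ extend by reflection across the half-line $T'=\R\setminus\overline T$. By \eqref{pick}, $|\Pi(x)|\ge c/(1+|x|)$ on $T'$, with $\Pi>0$ in case (2) and $\Pi<0$ in case (3). In particular $F$ has no zero on $T'$. Since $N$ is even, we may replace $(F,G)$ by $(-F,-G)$. We can then choose the logarithm so that, on $T'$, $\arg F=-\pi\alpha$ in case (2) and $\arg F=0$ in case (3). Thus $\im\Psi$ is a constant $t_0$ on $T'$, equal to $\pi\alpha p$ in case (2) and to $\pi$ in case (3).

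By \eqref{poisson} and reflection, $|F(z)|\le C(1+|\im z|^{-1/p})$ off the real axis. Averaging over the disc of radius $|x|/2$ about $x\in T'$ gives $|F(x)|\le C(1+|x|^{-1/p})$. Similarly $|G(x)|\le C(1+|x|^{-1/q})$. With the lower bound for $|\Pi|$, we obtain
$$
|\re\Psi(x)|\le C(1+|\log|x||)\qquad\text{a.e. on }\R .
$$
The same bound holds in $\C_+$, because $|\log|x||\le2\log|x+i|-\log|x|$, and the right side has Poisson integral $2\log|z+i|-\log|z|$. Extend $\re\Psi$ by even reflection to a harmonic function on $\C\setminus\overline T$. At every point of $T$, the upper limit of its modulus is at most $\sup|h|$. Compare $\pm\re\Psi$ with $\sup|h|+\epsilon\re(w^{1/4}+w^{-1/4})$, where $w=-z$ in case (2) and $w=z$ in case (3). The maximum principle gives the claim as $\epsilon\to0$.

\emph{Step 2: $\Psi$ is constant.} Let $X=\psi(\R)$ in case (1), and $X=\psi(\R)\cup\{\im\zeta=t_0\}$ otherwise. Almost all boundary values of $\Psi$ lie in the closed set $X$. Let $m(\zeta)$ be the distance from $\zeta$ to $\Psi(\C_+)$. If $m(\zeta)>0$, then $1/(\Psi-\zeta)$ is bounded, hence bounded by its boundary values, and so $m(\zeta)\ge\operatorname{dist}(\zeta,X)$. It follows that $\{m>0\}$ is open and closed relative to $\C\setminus X$. By Lemma~\ref{lem:curve}, every $\zeta\notin X$ lies on a horizontal ray that misses $X$. By Step~1, $m>0$ far out on this ray, and therefore $m(\zeta)>0$. Thus $\Psi(\C_+)\subset X$. Since $X$ has no interior, $\Psi$ is constant.

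\emph{Step 3: conclusion.} Now $\arg F=(\arg\Pi-\im\Psi)/p$ is a bounded harmonic function. It is a.e.\ constant on $T$, with value $\theta_a$ in case (2) and $\theta_b$ in case (3). So $F$ is a nonzero multiple of $1$, $z^{-\kappa_a}$ or $z^{-\kappa_b}$ in the three cases. Each contradicts $|F(iR)|\le CR^{-\sigma}$.
\end{proof}

\begin{theorem}\label{thm:gen}
Let $\alpha=\beta$, let $L$ satisfy \eqref{H}, and put $\kappa=\max\{\kappa_a(N_a),\kappa_b(N_b)\}$. If $\alpha<1/p$, assume that $\Delta_a(N_a)>0$ and $\Delta_b(N_b)>0$. Then $\kappa<\alpha$. Every weak extremal $y\in\A$ attains its boundary values and is H\"older continuous on $[a,b]$ with every exponent smaller than $\alpha-\kappa$.
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:hom}, neither sign condition can be dropped, and the number $\alpha-\kappa$ cannot be increased. Both sign conditions hold for all $\alpha\le1/p$ when $N_x=|u|^p+\lambda(x)|v|^p$.
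\end{remark}

\begin{proof}
Lemma~\ref{lem:crit} gives $\kappa<\min\{\alpha,1/p\}$. Fix $\sigma$ strictly between these two numbers. It suffices to prove that
\begin{equation}\label{morrey}
[\xi]_{p,\rho}\le C\rho^{-\sigma}\qquad\text{for all }\rho>0 .
\end{equation}
Indeed, let $x,x'\le b$ and $\delta=|x-x'|$. Splitting the fractional integrals into dyadic shells, we get from \eqref{morrey}
$$
|I_+^\alpha u(x)-I_+^\alpha u(x')|
\le C\sum_{2^j\le4\delta}2^{j(\alpha-\sigma)}+C\delta\sum_{2^j\ge\delta}2^{j(\alpha-1-\sigma)}
\le C\delta^{\alpha-\sigma}.
$$
So $I_+^\alpha u$ is H\"older continuous and vanishes at $a$. The same argument applies to $I_-^\alpha v$ at $b$, and \eqref{rep} then gives the theorem.

By \eqref{rep}, \eqref{EL} and Lemma~\ref{lem:holo}, the pairs $\xi$ and $\eta=(P,Q)$ come from functions $F\in\F^p_\alpha(d)$ and $G\in\F^q_{1-\alpha}(c)$. We shall use the estimates
\begin{align}
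[I_\pm^\alpha f]_{r,\rho}&\le C\sum_{j\ge0}\min\{1,2^j\rho\}^\alpha[f]_{r,2^j\rho},\label{E1}\\
[F]_{p,\rho}&\le C+C\sum_{j\ge0}[\xi]_{p,2^j\rho},\qquad
[G]_{q,\rho}\le C+C\sum_{j\ge0}[\eta]_{q,2^j\rho}.\label{E2}
\end{align}
Here $F$ and $G$ are taken on all of $\R$, and the other functions on $(a,b)$. To prove them, split the kernel of $I_\pm^\alpha$, or the kernel in Lemma~\ref{lem:holo}(iii), at the distances $2^j\rho$. The innermost part is estimated by Minkowski's inequality for \eqref{E1}, and by Hilbert's inequality for the kernel $1/(s+t)$ for \eqref{E2}. The other parts are bounded pointwise.

\emph{Step 1: choice of scales.} Suppose that \eqref{morrey} fails. Since $[\xi]_{p,\rho}\le C\rho^{-1/p}$, the supremum of $\rho^\sigma[\xi]_{p,\rho}$ over $\rho\ge1/n$ is finite. Choose $r_n\ge1/n$ at which at least half of it is reached, and put $M_n=[\xi]_{p,r_n}$. Then $r_n\to0$, $r_n^\sigma M_n\to\infty$, and
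\begin{equation}\label{scale}
[\xi]_{p,Rr_n}\le2M_nR^{-\sigma}\qquad(R\ge1).
\end{equation}
Let $\epsilon_n(R)$ denote any quantity that is uniformly bounded and tends to zero as $n\to\infty$ for each fixed $R\ge1$. We have $[1_{(a,b)}]_{p,\rho}\le C\rho^{-\sigma}$. With \eqref{rep}, \eqref{E1} and \eqref{scale}, this gives
$$
[\,1+|y|\,]_{p,Rr_n}\le\epsilon_n(R)M_nR^{-\sigma}.
$$
The first condition in \eqref{H} and a second use of \eqref{E1} give
$$
[I_-^\alpha\partial_2L]_{q,Rr_n}\le\epsilon_n(R)(M_nR^{-\sigma})^{p-1}.
$$
The second condition in \eqref{H} now yields
\begin{equation}\label{lower}
[\eta]_{q,Rr_n}\le C(M_nR^{-\sigma})^{p-1},\qquad
[\eta-\nabla N_x(\xi)]_{q,r_n}=o(M_n^{p-1}).
\end{equation}

\emph{Step 2: blow-up.} Choose $x_n\in[a,b]$ at which the mean defining $M_n$ is at least $M_n/2$, and put
$$
F_n(z)=M_n^{-1}F(x_n+r_nz),\qquad G_n(z)=M_n^{1-p}G(x_n+r_nz).
$$
Let $\xi_n$ and $\eta_n$ be the corresponding pairs on the rescaled interval $T_n$. Passing to a subsequence, we may assume that $x_n\to x_0$ and that $T_n$ tends to an open interval $T$. Either $T=\R$, or $T$ is a right half-line and $x_0=a$, or $T$ is a left half-line and $x_0=b$. By \eqref{E2}, \eqref{scale} and \eqref{lower},
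$$
[F_n]_{p,R}\le CR^{-\sigma}+o(1),\qquad[G_n]_{q,R}\le CR^{-(p-1)\sigma}+o(1)\qquad(R\ge1).
$$
Along a further subsequence, $F_n$ and $G_n$ converge weakly in $\Ha^p$ and $\Ha^q$, hence pointwise in $\C_+$, to functions $F_\infty$ and $G_\infty$. These satisfy \eqref{decay} and, outside $T$, the reality conditions of Lemma~\ref{lem:liouville}.

Let $e_n=(\xi_n\cdot\eta_n)1_{T_n}$. Its Poisson integral is $\im(F_nG_n)/\sin\pi\alpha$, and $[e_n]_{1,1}\le C$. By \eqref{lower}, $e_n\ge c_0|\xi_n|^p-f_n$, where $c_0>0$ and $[f_n]_{1,1}\to0$. The choice of $x_n$ then gives $\im(F_\infty G_\infty)(i)>0$.

\emph{Step 3: the limit equation.} Any vague limit of the measures $e_n\,dx$ has Poisson integral $\im(F_\infty G_\infty)/\sin\pi\alpha$, since the bound on $[e_n]_{1,1}$ controls the tails. As $F_\infty G_\infty\in\Ha^1$, it follows that $e_n\to\xi_\infty\cdot\eta_\infty$ vaguely on $T$. Also $\eta_n-\nabla N_{x_0}(\xi_n)\to0$ in $L^q_{\rm loc}(T)$, by \eqref{lower} and continuity in $x$. Let $\zeta\in\R^2$ and $0\le\chi\in C_c(T)$. Since $\nabla N_{x_0}$ is monotone,
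$$
\int\chi\,(\eta_\infty-\nabla N_{x_0}(\zeta))\cdot(\xi_\infty-\zeta)\,dx
=\lim_n\int\chi\,(\eta_n-\nabla N_{x_0}(\zeta))\cdot(\xi_n-\zeta)\,dx\ge0 .
$$
So, at almost every point of $T$, the scalar product on the left is nonnegative for all rational $\zeta$, hence for all $\zeta$. Letting $\zeta$ tend to $\xi_\infty$ from each direction, we get $\eta_\infty=\nabla N_{x_0}(\xi_\infty)$ a.e.\ on $T$.

After a translation, Lemma~\ref{lem:liouville} gives $F_\infty G_\infty\equiv0$. This contradicts Step~2 and proves \eqref{morrey}.
\end{proof}

\begin{corollary}\label{cor:exist}
In addition to the hypotheses of Theorem~\ref{thm:gen}, suppose that $L$ is convex in $(u,v)$ and that $L\ge c_0|\xi|^p-C$ with $c_0>0$.
\begin{enumerate}
\item[(i)] Every minimizing sequence for \eqref{J}--\eqref{BC} has a subsequence that converges in $L^p$ to a minimizer in $\A$. Every minimizer is H\"older continuous and satisfies \eqref{BC}.
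\item[(ii)] Let $g(x,y)$ be of class $C^1$, with $|\partial_2g|\le C(1+|y|^{p-1})$, and suppose that some element of $\A$ satisfies $\int_a^bg(x,y)\,dx=l$. Then $J$ has a minimizer in $\A$ under this constraint. Any such minimizer that is not a weak extremal of the constraint is H\"older continuous and satisfies \eqref{BC}.
\end{enumerate}
\end{corollary}

\begin{proof}
Along a subsequence of a minimizing sequence, the pairs $\xi_n$ converge weakly in $L^p$. The limit defines an element $y$ of $\A$, because $\A$ is closed and affine. Since $I_+^\alpha$ is compact, $y_n\to y$ in $L^p$, so the constraint in (ii) passes to the limit. Integrals of continuous Lagrangians that are bounded below and convex in $\xi$ are lower semicontinuous under this convergence \cite{Ioffe}. Hence $y$ is a minimizer.

In (i), any minimizer is a weak extremal. In (ii), two-parameter variations and the Lagrange multiplier rule, as in \cite{AT}, show that it is a weak extremal for $L+\lambda g$ with some $\lambda\in\R$. This Lagrangian satisfies \eqref{H} with the same $N_x$. Theorem~\ref{thm:gen} applies in both cases.
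\end{proof}

\subsection{Derivatives of different orders}\label{sec:diff}

We now show that an arbitrarily small difference between the orders can destroy a boundary condition.

\begin{theorem}\label{thm:diff}
Let $\beta<\alpha\le1/p$ and $y_a\ne y_b$. Let $L=N(u,v)$, where $N\in\Np$ satisfies
\begin{equation}\label{D}
\alpha u\,\partial_uN+\beta v\,\partial_vN<N\qquad\text{whenever }v\ne0 .
\end{equation}
Then every minimizer $y$ of $J$ in $\A$ is continuous on $[a,b]$ and satisfies $y(a)=y_a$, but $y(b)\ne y_b$.
\end{theorem}

\begin{remark}
The left side of \eqref{D} equals $\alpha pN-(\alpha-\beta)v\,\partial_vN$. So \eqref{D} holds for $|u|^p+\lambda|v|^p$ whenever $\beta<\alpha\le1/p$. It holds for any given $N\in\Np$ if $\alpha<1/p$ and $\beta$ is close enough to $\alpha$. We do not know whether the theorem remains true without \eqref{D}.
\end{remark}

\begin{proof}
Take $a=0$, and put $\gamma=\alpha-\beta$ and $(P,Q)=\nabla N(\xi)$. From homogeneity and $pN=uP+vQ$ we get
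\begin{equation}\label{alg}
|Q|\le C|\xi|^{p-1},\qquad|\xi|\le C\big(|v|+|P|^{1/(p-1)}\big).
\end{equation}

\emph{Step 1: regularity.} Since $(1-\beta)q>1$, the function $I_+^{1-\beta}Q-c=I_-^{1-\alpha}P$ of \eqref{EL} is continuous on $[0,b]$. It vanishes at $b$, because $1-\alpha\ge1/q$ and hence
$$
\|I_-^{1-\alpha}P\|_{L^q(b-\epsilon,b)}\le C\epsilon^{1-\alpha}\|P\|_{L^q(b-\epsilon,b)}=o(\epsilon^{1/q}).
$$
Apply Lemma~\ref{lem:transfer} to this function and to $I_+^\alpha u-d=I_-^\beta v$. By injectivity,
$$
P=I_-^\gamma g_1,\qquad v=I_-^\gamma g_2 .
$$
Here $g_1\in L^r$ if $Q\in L^r$ and $q\le r<\infty$. Also $g_2\in L^r$ if $u\in L^r$ and $1<r<1/\alpha$.

Let $r^*\ge p$ be the supremum of the exponents $r$ for which $\xi\in L^r$. Suppose that $r^*\le1/\alpha$. Then $g_2\in L^r$ for all $r<r^*$, and $g_1\in L^r$ for all $r<r^*/(p-1)$. Since $I_-^\gamma$ improves integrability, both $v$ and $|P|^{1/(p-1)}$ lie in $L^r$ for some $r>r^*$. This contradicts \eqref{alg}. Thus $r^*>1/\alpha$, so $y=y_a+I_+^\alpha u$ is continuous and $y(0)=y_a$.

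Suppose now that $y(b)=y_b$. Then Lemma~\ref{lem:transfer} applies to $g_2$ for $r>1/\alpha$ as well, and the same argument gives $r^*=\infty$. So $v$ and $P$ are continuous and vanish at $b$. By \eqref{alg}, after a change on a null set, $u$ is bounded and $u(x)\to0$ as $x\to b$.

\emph{Step 2: compression.} For $x>b$, put $y(x)=y_b$, $v(x)=0$ and
$$
u(x)=\frac{\sin\pi\alpha}\pi\int_0^b\Big(\frac{x-b}{b-t}\Big)^{1-\alpha}\frac{u(t)}{x-t}\,dt .
$$
The substitution $b-t=(x-b)s$ turns the kernel into the integrable function $s^{\alpha-1}/(1+s)$. Hence $u$ is bounded and $u(x)\to0$ as $x\downarrow b$. For $t<b<X$, write $\frac{x-b}{x-t}=1-\frac{b-t}{x-t}$ and use \eqref{euler} to obtain
$$
\frac{\sin\pi\alpha}\pi\int_b^X\Big(\frac{x-b}{b-t}\Big)^{1-\alpha}\frac{(X-x)^{\alpha-1}}{x-t}\,dx
=(b-t)^{\alpha-1}-(X-t)^{\alpha-1}.
$$
By Fubini's theorem, $I_+^\alpha u(X)=I_+^\alpha u(b)=d$. So $y=y_a+I_+^\alpha u$ holds beyond $b$ too.

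For $\lambda>1$, the function $y_\lambda(x)=y(\lambda x)$ therefore satisfies \eqref{rep} with the pair $(\lambda^\alpha u(\lambda x),\lambda^\beta v(\lambda x))$. It belongs to $\A$ by Lemma~\ref{lem:dense}. Since $u(x)\to0$ as $x\downarrow b$,
$$
J(y_\lambda)=\frac1\lambda\int_0^bN(\lambda^\alpha u,\lambda^\beta v)\,dx+o(\lambda-1).
$$
Minimality gives $\int_0^b(\alpha uP+\beta vQ-N)\,dx\ge0$. By \eqref{D} and continuity, the integrand is nonpositive, and it is negative where $v\ne0$. Hence $v=0$ a.e., so $y\equiv y_b$. This contradicts $y(0)=y_a$.
\end{proof}

\begin{corollary}
Let $L=|u|^p+\lambda|v|^p$ with $\lambda>0$, let $0<\alpha,\beta<1$, and let $y_a\ne y_b$. The unique minimizer of $J$ in $\A$ attains its boundary values if and only if $\alpha=\beta$ or $\max\{\alpha,\beta\}>1/p$.
\end{corollary}

\begin{proof}
Existence and uniqueness follow from coercivity and strict convexity. If $\max\{\alpha,\beta\}>1/p$, every element of $\A$ attains its boundary values. If $\alpha=\beta\le1/p$, both numbers \eqref{crit} are positive multiples of $\sin(\pi\alpha(p-1))>0$, and Theorem~\ref{thm:hom} applies. If $\beta<\alpha\le1/p$, the value at $b$ is lost, by Theorem~\ref{thm:diff}. If $\alpha<\beta\le1/p$, the reflection $x\mapsto a+b-x$ shows that the value at $a$ is lost.
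\end{proof}

\end{document}
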